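# A second-moment proof of adaptivity for beta kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertin and Klutchnikoff showed that a beta kernel density estimator, with a bandwidth selected by a Lepski-type rule, is rate adaptive over Hölder classes in $L^1$ and $L^2$ losses. We give a short proof of their theorem, for the same estimator with the same tuning constants. It uses no exponential inequality. A deterministic bound reduces the theorem to a variance estimate, and this estimate follows from a telescoping identity for the kernel.

**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

**Keywords and phrases.** Beta kernels, adaptive estimation, Lepski's method, Efron–Stein inequality.

## 1. Introduction

The subject of this note is the choice of the bandwidth for the beta kernel estimator, which Chen [4, 5] designed to reduce boundary bias on $[0,1]$. Bertin and Klutchnikoff [2] showed that it attains the minimax rate $n^{-\beta/(2\beta+1)}$ in $L^1$ and $L^2$ when the Hölder regularity $\beta\le2$ is known. In a second paper [3], referred to below as (B-K), they reached this rate without knowing $\beta$, by a variant of Lepski's method [13].

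The proof in (B-K) goes through an exponential deviation inequality. In $L^1$, it combines McDiarmid's inequality with a Gaussian domination of the kernel. In $L^2$, it uses Hoeffding's inequality, the Giné–Latała–Zinn inequality for $U$-statistics [9], decoupling [6], and a two-variable asymptotic analysis of the covariance of the kernel. The same route is suggested for Dirichlet kernels in [1, Remark 2]. We know of no other proof.

Our goal is to show that second moments are enough. There are three steps.

1. The rule can stop too early only if a random fluctuation is as large, up to a constant, as the error of the selected estimator. So the error can be bounded by that fluctuation, and no probability of stopping early has to be estimated.
2. The kernel is a multiple of a difference of two beta distribution functions. Its integral over the *estimation point* therefore telescopes, and is at most $2$.
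3. With this bound, a direct computation shows that each fluctuation has second moment $O(1/n)$. This is negligible compared with every squared rate under consideration.

Each step has antecedents. Deterministic treatments of Lepski's principle appear in Mathé [14], and remainders given by a maximum of positive parts appear in Goldenshluger and Lepski [10]. The identity in the second step is a classical recurrence for the incomplete beta function [15, §8.17(iv)]; the same functions define the continuous binomial law of Ilienko [12]. In $L^1$, the third step is Devroye's argument [7] for ordinary kernels. In $L^2$, it starts from the usual splitting into diagonal and off-diagonal terms, as in Hall [11] and (B-K). Our contribution is to combine these ideas so that the concentration theory and the covariance analysis are no longer needed. The only results we import are the Efron–Stein inequality and Stirling's bounds.

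Section 2 fixes the model, and Section 3 recalls the procedure and states the results. They are proved in Section 4, using two lemmas proved in Section 5. Since the estimator is unchanged, we refer to (B-K) for simulations.

## 2. Statistical model

### 2.1. Assumption on the density

We observe independent variables $X_1,\dots,X_n$ with a common density $f$ on $[0,1]$. Fix $L>0$. For $0<\beta\le2$, let $m_\beta$ be the largest integer strictly less than $\beta$. The class $\Sigma(\beta)$ consists of the $m_\beta$ times differentiable densities such that
$$|f^{(m_\beta)}(x)-f^{(m_\beta)}(y)|\le L|x-y|^{\beta-m_\beta},\qquad x,y\in[0,1].$$
All these densities are bounded by $Q=L+3$ (Lemma 5.2).

### 2.2. Minimax estimation

Throughout, $p\in\{1,2\}$. The risk of an estimator $\tilde f$ is
$$R_{n,p}(\tilde f,\Sigma(\beta))=\sup_{f\in\Sigma(\beta)}\big(\mathbb E_f\|\tilde f-f\|_p^p\big)^{1/p}.$$
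For $0<b\le1$, the beta kernel estimator is
$$\tilde f_b(t)=\frac1n\sum_{i=1}^nK_{t,b}(X_i),\qquad K_{t,b}(x)=\frac{x^{t/b}(1-x)^{(1-t)/b}}{B\big(\frac tb+1,\frac{1-t}b+1\big)}.$$
Note that $K_{t,b}$ is a probability density in $x$. We write
$$Z_b=\|\tilde f_b-\mathbb E_f\tilde f_b\|_p,\qquad \sigma_b=(\mathbb E_fZ_b^p)^{1/p}.$$

The procedure is defined in terms of positive constants $\varkappa_1,\varkappa_2$ such that
$$\|\mathbb E_f\tilde f_b-f\|_\infty\le\varkappa_1b^{\beta/2},\qquad \sigma_b\le\varkappa_2\,(nb^{1/2})^{-1/2}\tag{2.1}$$
for all $n$, all $\beta\in(0,2]$, all $f\in\Sigma(\beta)$ and all $b$ up to some $b_0\in(0,1]$. These are the bounds (2.2) and (2.3) of (B-K), which are taken there from [2]. For completeness, Lemma 5.2 shows that such constants exist. We fix any valid pair and put $\varkappa=\varkappa_1+\varkappa_2$.

Finally, let
$$\varphi_n(\gamma)=n^{-\gamma/(2\gamma+1)},\qquad b_n(\gamma)=n^{-2/(2\gamma+1)},\qquad \hat f_\gamma=\tilde f_{b_n(\gamma)}.$$
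This bandwidth balances the two terms in (2.1):
$$b_n(\gamma)^{\gamma/2}=\big(nb_n(\gamma)^{1/2}\big)^{-1/2}=\varphi_n(\gamma).\tag{2.2}$$

## 3. Procedure of estimation and main result

### 3.1. Construction of a grid

Fix $\gamma_{0,1}\in(0,2)$ and $\gamma_{0,2}\in[\frac12,2)$, and let $\mathscr B_p=[\gamma_{0,p},2]$. For $n\ge3$, put $K(n)=\lfloor\log n\rfloor^2$ and
$$\gamma_k=\gamma_{0,p}+\frac k{K(n)}(2-\gamma_{0,p}),\qquad k=0,\dots,K(n).$$

### 3.2. Admissible indexes and choice of the estimator

Fix $C_p^*>\varkappa$. An index $k\in\{0,\dots,K(n)\}$ is *admissible* if
$$\|\hat f_{\gamma_m}-\hat f_{\gamma_\ell}\|_p\le2C_p^*\varphi_n(\gamma_m)\qquad\text{for all }m\le\ell\le k.$$
The index $0$ is always admissible. Let $\hat k$ be the largest admissible index, and let $\hat f=\hat f_{\gamma_{\hat k}}$.

The choices made in (B-K) are
$$\gamma_{0,1}=\varepsilon_1,\qquad\gamma_{0,2}=\frac12\,\frac{1+\varepsilon_1}{1-\varepsilon_1},\qquad C_1^*=\varkappa_1+\varkappa_2+\varepsilon_2,\qquad C_2^*=\varkappa_1+\sqrt{2\varepsilon_2+\varkappa_2^2},$$
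with $0<\varepsilon_1<3/5$ and $0<\varepsilon_2<1$. They all satisfy the conditions above, so the following statement contains Theorem 3.1 of (B-K).

### 3.3. Statement of the results

**Theorem 3.1.** *For $p=1,2$,*
$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathscr B_p}\varphi_n^{-1}(\beta)\,R_{n,p}(\hat f,\Sigma(\beta))\le2C_p^*+\varkappa<\infty.$$

The exponential inequality of (B-K) is replaced by the following moment bound.

**Proposition 3.2.** *Let $f$ be a density on $[0,1]$ bounded by $Q$, and let $0<b\le1$. If $p=2$, assume also that $nb\ge1$. Then*
$$\mathbb E_f(Z_b-\sigma_b)^2\le\frac{8+4Q}n.$$

### 3.4. Comment

The condition $\gamma_{0,2}\ge1/2$ serves only to ensure that $nb\ge1$ on the grid. Remark 5.3 removes it and gives adaptivity uniformly over $0<\beta\le2$ in both losses. That remark goes beyond (B-K) and is not used in the proof of Theorem 3.1.

## 4. Proof of main results

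From now on we write $\mathbb E$ for $\mathbb E_f$.

### 4.1. Proof of Theorem 3.1

Let $\beta\in\mathscr B_p$ and $f\in\Sigma(\beta)$. Take $n\ge3$ with $n^{-2/5}\le b_0$, so that (2.1) applies to every bandwidth of the grid. Write $b_k=b_n(\gamma_k)$ and $\varphi_k=\varphi_n(\gamma_k)$; the sequence $(\varphi_k)$ is decreasing. Let $j$ be the largest index with $\gamma_j\le\beta$, and set
$$D=\max_{k\le j}\,(Z_{b_k}-\varkappa_2\varphi_k)_+.$$
For $k\le j$, the bias of $\hat f_{\gamma_k}$ is at most $\varkappa_1b_k^{\beta/2}\le\varkappa_1\varphi_k$, by (2.1) and (2.2). Hence
$$\|\hat f_{\gamma_k}-f\|_p\le\varkappa\varphi_k+D,\qquad k\le j.\tag{4.1}$$

*A deterministic bound.* We claim that, for every sample,
$$\|\hat f-f\|_p\le(2C_p^*+\varkappa)\,\varphi_j+\frac{C_p^*}{C_p^*-\varkappa}\,D.\tag{4.2}$$

If $\hat k\ge j$, the admissibility of $\hat k$ gives $\|\hat f-\hat f_{\gamma_j}\|_p\le2C_p^*\varphi_j$. Adding (4.1) for $k=j$ proves (4.2).

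If $\hat k<j$, then $\hat k+1$ is not admissible. So there are $m<\ell\le\hat k+1\le j$ such that
$$2C_p^*\varphi_m<\|\hat f_{\gamma_m}-\hat f_{\gamma_\ell}\|_p\le2\varkappa\varphi_m+2D,$$
where the second inequality comes from (4.1). Since $m\le\hat k$, we get $\varphi_{\hat k}\le\varphi_m<D/(C_p^*-\varkappa)$. Inserting this in (4.1) for $k=\hat k$ proves (4.2) again.

*Taking expectations.* By (2.1) and (2.2), $\sigma_{b_k}\le\varkappa_2\varphi_k$. If $p=2$, then $\gamma_k\ge1/2$, so that $nb_k\ge1$. Proposition 3.2 therefore gives
$$\mathbb ED^2\le\sum_{k\le j}\mathbb E(Z_{b_k}-\sigma_{b_k})^2\le\frac{(8+4Q)(K(n)+1)}n.$$
The map $\gamma\mapsto\gamma/(2\gamma+1)$ is $1$-Lipschitz on $[0,2]$, and $0\le\beta-\gamma_j\le2/K(n)$. Thus $\varphi_j\le n^{2/K(n)}\varphi_n(\beta)$. As $p\le2$, it follows from (4.2) that
$$R_{n,p}(\hat f,\Sigma(\beta))\le(2C_p^*+\varkappa)\,n^{2/K(n)}\varphi_n(\beta)+\frac{C_p^*}{C_p^*-\varkappa}\sqrt{\frac{(8+4Q)(K(n)+1)}n}.$$
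We have $n^{2/K(n)}\to1$. The last term does not depend on $\beta$ and is $O(n^{-1/2}\log n)$, whereas $\varphi_n(\beta)\ge n^{-2/5}$. The theorem follows. ∎

### 4.2. Proof of Proposition 3.2

Write $Z=Z_b$ and $\sigma=\sigma_b$. Put $h_i(t)=K_{t,b}(X_i)$ and $\eta_i=h_i-\mathbb Eh_i$, so that $Z=\|\frac1n\sum_i\eta_i\|_p$. We use only three facts:
$$0\le h_i\le2/b,\qquad\|h_i\|_1\le2,\qquad\mathbb Eh_i\le Q.\tag{4.3}$$
The first two follow from Lemma 5.1. The third holds because $K_{t,b}$ is a density and $f\le Q$.

*First case ($p=1$).* Let $Z^{(i)}$ be obtained from $Z$ by replacing $X_i$ with an independent copy. The Efron–Stein inequality [8, 16], valid for every square-integrable function of independent variables, states that
$$\operatorname{Var}Z\le\frac12\sum_{i=1}^n\mathbb E(Z-Z^{(i)})^2.$$
By (4.3) and the triangle inequality, $|Z-Z^{(i)}|\le4/n$. Since $\sigma=\mathbb EZ$, we obtain $\mathbb E(Z-\sigma)^2\le8/n$.

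*Second case ($p=2$).* Expanding the square in $L^2[0,1]$ gives
$$n^2Z^2=\sum_i\|\eta_i\|_2^2+2\sum_{i<i'}\langle\eta_i,\eta_{i'}\rangle.$$
The off-diagonal terms are centered, so $\mathbb E\|\eta_1\|_2^2=n\sigma^2$.

The terms on the right are pairwise uncorrelated. Indeed, two distinct diagonal terms are independent. In any other pair of distinct terms, some off-diagonal term involves an observation absent from the other term, and integrating first over that observation gives zero. Consequently
$$\operatorname{Var}(Z^2)\le\frac{\mathbb E\|\eta_1\|_2^4}{n^3}+\frac{2\,\mathbb E\langle\eta_1,\eta_2\rangle^2}{n^2}.\tag{4.4}$$

By (4.3), $\|\eta_1\|_2^2\le\|\eta_1\|_\infty\|\eta_1\|_1\le8/b\le8n$. Hence $\mathbb E\|\eta_1\|_2^4\le8n^2\sigma^2$.

For a fixed $g\in L^2[0,1]$, the Cauchy–Schwarz inequality (as in Schur's test) and (4.3) give
$$\mathbb E\langle\eta_1,g\rangle^2\le\mathbb E\langle h_1,g\rangle^2\le\mathbb E\Big[\|h_1\|_1\int_0^1h_1g^2\Big]\le2Q\|g\|_2^2.$$
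Taking $g=\eta_2$, conditionally on $X_2$, we find
$$\mathbb E\langle\eta_1,\eta_2\rangle^2\le2Qn\sigma^2.\tag{4.5}$$

Thus $\operatorname{Var}(Z^2)\le(8+4Q)\sigma^2/n$. If $\sigma=0$, there is nothing to prove. Otherwise $|Z-\sigma|\le|Z^2-\sigma^2|/\sigma$, and since $\sigma^2=\mathbb EZ^2$,
$$\mathbb E(Z-\sigma)^2\le\frac{\operatorname{Var}(Z^2)}{\sigma^2}\le\frac{8+4Q}n.\qquad∎$$

## 5. Auxiliary results

**Lemma 5.1.** *For $0<b\le1$ and $x\in[0,1]$,*
$$\sup_{0<t<1}K_{t,b}(x)\le1+\frac1b\qquad\text{and}\qquad\int_0^1K_{t,b}(x)\,\mathrm dt\le1+b.$$

*Proof.* Put $N=1/b$. For $0<s<N+1$, let $G_s$ be the distribution function of the beta law with parameters $(s,N+1-s)$. For $s=Nt\in(0,N)$,
$$\frac{K_{t,b}(x)}{N+1}=\frac{\Gamma(N+1)}{\Gamma(s+1)\Gamma(N-s+1)}\,x^s(1-x)^{N-s}=G_s(x)-G_{s+1}(x).\tag{5.1}$$
To check the second equality, note that both sides vanish at $x=0$ and that both have derivative
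$$\frac{\Gamma(N+1)}{\Gamma(s)\Gamma(N-s+1)}\,x^{s-1}(1-x)^{N-s}-\frac{\Gamma(N+1)}{\Gamma(s+1)\Gamma(N-s)}\,x^s(1-x)^{N-s-1}.$$
Since $0\le G_s\le1$, the first bound follows. Integrating (5.1) in $t$ and cancelling the common part $1\le s\le N$ gives the second:
$$\int_0^1K_{t,b}(x)\,\mathrm dt=\frac{N+1}N\left(\int_0^1G_s(x)\,\mathrm ds-\int_N^{N+1}G_s(x)\,\mathrm ds\right)\le1+b.\qquad∎$$

The next lemma collects the standard facts quoted in Section 2. Its arguments are essentially those of [2, 5].

**Lemma 5.2.** *Every $f\in\Sigma(\beta)$, $0<\beta\le2$, is bounded by $Q=L+3$. Moreover, (2.1) holds with $\varkappa_1=2L+2$, $\varkappa_2=\sqrt{\pi Q}$ and $b_0=1$.*

*Proof.* A continuous density on $[0,1]$ takes the value $1$. Hence $f\le L+1$ if $\beta\le1$. If $\beta>1$, the continuous function $f'$ satisfies $|f'|\le2$ somewhere. Otherwise $f$ would exceed one of the densities $2x$ and $2(1-x)$ throughout $(0,1)$. Therefore $\|f'\|_\infty\le L+2$ and $f\le L+3$.

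For the bias, write $\mathbb E\tilde f_b(t)=\mathbb Ef(\xi)$, where $\xi$ has density $K_{t,b}$. The formulas for the moments of a beta law give
$$|\mathbb E\xi-t|=\frac{b\,|1-2t|}{1+2b},\qquad\operatorname{Var}\xi=\frac{\mathbb E\xi\,(1-\mathbb E\xi)}{1/b+3}\le\frac b4.$$
So $\mathbb E(\xi-t)^2\le b$, and $\mathbb E|\xi-t|^\beta\le b^{\beta/2}$ by Jensen's inequality. If $\beta\le1$, the bias is at most $Lb^{\beta/2}$. If $\beta>1$, Taylor's formula bounds it by $(L+2)b+Lb^{\beta/2}\le(2L+2)b^{\beta/2}$.

For the stochastic term, we use Stirling's bounds [15, §5.6]:
$$1\le\frac{\Gamma(z+1)}{\sqrt{2\pi z}\,(z/e)^z}\le e^{1/(12z)},\qquad z>0.$$
The mode of $K_{t,b}$ is $t$. So, with $N=1/b\ge1$,
$$K_{t,b}(x)\le K_{t,b}(t)\le\frac{e^{1/12}(N+1)}{\sqrt{2\pi Nt(1-t)}}\le\frac1{\sqrt{bt(1-t)}}.\tag{5.2}$$
For both values of $p$, it follows that
$$\sigma_b^2\le\frac1n\int_0^1\mathbb EK_{t,b}^2(X_1)\,\mathrm dt\le\frac Qn\int_0^1\frac{\mathrm dt}{\sqrt{bt(1-t)}}=\frac{\pi Q}{nb^{1/2}}.\qquad∎$$

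**Remark 5.3 (small regularities).** *Theorem 3.1 remains true for $p=1,2$ with $\gamma_{0,p}=0$ and $\mathscr B_p=(0,2]$.*

For $p=1$ the proof is unchanged. Let $p=2$. The bandwidths of the grid now satisfy $n^{-2}\le b\le b_0$. In the notation of Section 4.2, we have $\|h_1\|_2^4\le\|h_1\|_1\int_0^1h_1^3$. So (4.3) and (5.2) give
$$\mathbb E\|\eta_1\|_2^4\le16\,\mathbb E\|h_1\|_2^4\le32Q\int_0^1\min\Big\{\frac4{b^2},\frac1{bt(1-t)}\Big\}\,\mathrm dt\le\frac{128Q}b\log\frac eb.$$
Let $\tau=\varkappa_2(nb^{1/2})^{-1/2}$. Since $\tau\ge\sigma$, we have $(Z-\tau)_+\le|Z^2-\sigma^2|/\tau$. Inequalities (4.4) and (4.5) do not require $nb\ge1$, and they yield
$$\mathbb E(Z-\tau)_+^2\le\frac{128Q\log(e/b)}{\varkappa_2^2\,n^2b^{1/2}}+\frac{4Q}n=O\Big(\frac{\log n}n\Big).$$
For $b=b_k$ we have $\tau=\varkappa_2\varphi_k$. Hence $\mathbb ED^2=O(n^{-1}\log^3n)=o(n^{-4/5})$, uniformly in $\beta$ and $f$, and (4.2) gives the conclusion as before.
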